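\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\nusc}{\nu_{\mathsf{sc}}}
\newcommand{\Perm}{\#\mathsf{Perm}}
\newcommand{\convp}{\xrightarrow{p}}
\newcommand{\convd}{\xrightarrow{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\spec}{sp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Mixed contractions of Wigner tensors]{Bulk and outlier eigenvalues of mixed contractions of Wigner tensors}
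\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the matrix obtained by contracting a symmetric random tensor of order $r$ and dimension $n$ along $r-2$ deterministic unit vectors. The tensor has independent centred entries, up to symmetry, with the variances of the Gaussian Orthogonal Tensor Ensemble. We assume that the vectors span a space of dimension $d=o(n)$. They need not be delocalised, and $r$ may grow with $n$ at any rate.

Under a Lindeberg condition, the normalised matrix obeys the semicircle law. If the standardised entries have tails that are uniformly $o(t^{-4})$, then all its outliers are determined, to first order in probability, by an explicit $2d\times 2d$ random matrix. The tail exponent $4$ is optimal. For fixed $r$ and a convergent Gram matrix, we express the limits of the outliers through permanents. There are at most $2(r-3)$ outliers, and there are none exactly when the vectors are asymptotically orthonormal. We also find their joint fluctuations when $r$ and the Gram matrix are fixed, fifth moments are bounded, and one of the vectors is delocalised.

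This extends the bulk and outlier theorems of Mukherjee and Talukdar, who treated equal vectors and, for Gaussian tensors of order four, two distinct vectors.
\end{abstract}

\maketitle

\section{Introduction}
Write $\fS_{r,n}$ for the space of real symmetric tensors of order $r$ and dimension $n$, with the Frobenius inner product. Such a tensor has one free entry for each multiset $S=\{i_1,\dots,i_r\}$ of elements of $[n]$. We call a random $\cT\in\fS_{r,n}$ a \emph{Wigner tensor} if
\[
 \cT_{i_1,\dots,i_r}=\sqrt{r/\Perm(S)}\;\xi_S,
\]
where $\Perm(S)$ counts the distinct orderings of $S$, and the $\xi_S$ are independent with mean $0$ and variance $1$. Gaussian $\xi_S$ give the \emph{Gaussian Orthogonal Tensor Ensemble} (GOTE).

Let $r\ge3$ and $k=r-2$. For unit vectors $w_1,\dots,w_k\in\R^n$, the \emph{mixed contraction} $M=\cT\cdot w_1\otimes\dots\otimes w_k$ is the symmetric matrix with entries
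\[
 M_{ij}=\sum_{i_1,\dots,i_k}\cT_{i,j,i_1,\dots,i_k}(w_1)_{i_1}\cdots(w_k)_{i_k}.
\]
It is \emph{pure} if the vectors are all equal. Pure contractions arise as Hessians in tensor principal component analysis \cite{GCC} and as adjacency matrices of hypergraphs \cite{MPT}.

Only the symmetrised product of the vectors matters. We therefore contract along an arbitrary deterministic $\Psi\in\fS_{k,n}$ with $\|\Psi\|_\F=1$, and study
\[
 H=\sqrt{\frac{r-1}{n}}\;\cT\cdot\Psi .
\]
For a mixed contraction, $\Psi$ is the normalised symmetrisation of $w_1\otimes\dots\otimes w_k$. If $G$ is the Gram matrix of the vectors and $\per$ denotes the permanent, then
\begin{equation}\label{eq:norm}
 H=\sqrt{\frac{(r-1)!}{n\per G}}\;M .
\end{equation}

Our results are expressed through the positive semi-definite matrix
\[
 \Gamma_{ij}=k\sum_{i_2,\dots,i_k}\Psi_{i,i_2,\dots,i_k}\Psi_{j,i_2,\dots,i_k},\qquad \Tr\Gamma=k .
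\]
In the language of bosonic systems, $\Gamma$ is the one-body density matrix of $\Psi$. We write $\gamma_1\ge\gamma_2\ge\cdots$ for its eigenvalues, $V$ for its range, $P$ for the orthogonal projection onto $V$, and $d=\dim V$. For a mixed contraction $V$ is contained in the span of the vectors, so $d\le r-2$. For a pure contraction along $w$ we have $\Gamma=kww^\top$ and $d=1$.

\subsection{Preliminaries on random matrices}
We order the eigenvalues of a symmetric matrix $X$ as $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$. We denote its spectrum by $\spec(X)$ and its empirical spectral distribution by $\mu_X$. A GOE matrix $Z$ is a centred Gaussian symmetric matrix with $\Var\Tr(KZ)=2\|K\|_\F^2$ for all symmetric $K$. In dimension $n$, the norm of $Z/\sqrt n$ tends to $2$, and its spectral distribution tends to the semicircle law $\nusc$ on $[-2,2]$; see \cite{AGZ}. The transform $m(z)=\int(z-x)^{-1}d\nusc(x)$ satisfies $m=1/(z-m)$, and $m(s+1/s)=1/s$ for $|s|>1$. For $s\ge0$ put
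\[
 \phi(s)=\begin{cases}s+1/s,&s\ge1,\\ 2,&s\le1.\end{cases}
\]
This is the map that appears in the Baik--Ben Arous--P\'ech\'e (BBP) transition for Wigner matrices \cite{CDF,BGN}. It is non-decreasing, and $\phi(cs)\le c\,\phi(s)$ for $c\ge1$.

\subsection{Related works on tensor contractions}
For fixed order, the semicircle law for contractions goes back to Goulart, Couillet and Comon \cite{GCC} in the Gaussian case; see also \cite{Bon}. Au and Garza-Vargas \cite{AG} proved it for mixed contractions of fixed order when all moments are bounded. The normalisation \eqref{eq:norm} is theirs. Bonnin and Imbert \cite{BI} treat the bulk for heavy-tailed and sparse tensors of fixed order, contracted along the flat vector. Outliers were found for hypergraph adjacency matrices in \cite{MPT}.

The closest work is that of Mukherjee and Talukdar \cite{MT}. They represent a pure contraction of the GOTE as a rank-two perturbation of a GOE matrix. From this they obtain the semicircle law and the extreme eigenvalues in all regimes of $r$; the semicircle law is almost sure for $r\ll n^2/\log n$. For non-Gaussian entries, their bulk theorem needs third moments and a delocalised direction. Their edge theorem needs bounded entries, $r=o(n/\log n)$ and, when $r$ grows, delocalisation. They determine the extreme eigenvalues of mixed contractions of the GOTE for $r=4$, and leave general mixed contractions for future work.

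\subsection{Our contributions}
\begin{itemize}\setlength{\itemsep}{5pt}
\item \textbf{Limiting spectral measure.} For $d=o(n)$ and any $r$, a Lindeberg condition gives the semicircle law, with no delocalisation. For the GOTE with $r=O(n)$ we give a necessary and sufficient condition on $\Psi$ (Theorem~\ref{thm:bulk}).
\item \textbf{All outliers, for every order.} For $d=o(n)$ and tails $o(t^{-4})$, Theorem~\ref{thm:edge} locates every eigenvalue outside the bulk. It covers all pure contractions, and all mixed contractions with $r=o(n)$. Under further growth conditions on $r$ and $d$, each $\gamma_j>1$ produces two outliers near $\pm\phi(\sqrt{\gamma_j})$ (Theorem~\ref{thm:det}).
\item \textbf{The BBP transition for mixed contractions.} For fixed $r$, Theorem~\ref{thm:mixed} computes the outliers from the limiting Gram matrix and shows that only the identity matrix produces none.
\item \textbf{Optimal tails.} For fixed $r$, i.i.d.\ entries and a vector spread evenly over $n^b$ coordinates, Proposition~\ref{prop:tail} gives the exact tail condition for the convergence of $\|H\|$ to its Gaussian limit.
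\item \textbf{Fluctuations.} Under five moments, Theorem~\ref{thm:fluc} gives the fluctuations of the outliers for a fixed order and Gram matrix with one delocalised vector, and for pure contractions with $1\ll r\ll n$.
\end{itemize}
Our edge limits hold in probability. Unlike \cite{MT}, we do not treat sparse tensors at the edge, or fluctuations at the boundary of the bulk.

The proofs rest on one observation. Delete the $V\times V$ block of $H$ and multiply on both sides by $(I+\Gamma)^{-1/2}$. The result has exactly the covariance of the corresponding part of a normalised GOE matrix, for every $r$ and $\Psi$. This forces each $\xi_S$ to enter with a coefficient of norm $O(n^{-1/2})$, and that bound takes the place of delocalisation.

The covariance identity behind this extends those in \cite{MT}. We combine it with Lindeberg's method, as in \cite{Cha}, and with the universality theorem of Brailovskaya and van Handel \cite{BvH}, which is also used in \cite{MT}. Reducing outliers to a small matrix is a standard technique, for which see \cite{BGN,KY}.

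\subsection{Notational conventions}
Limits are taken as $n\to\infty$. The order $r$, the tensor $\Psi$ and the laws of the $\xi_S$ may depend on $n$. For matrices, $\|\cdot\|$ is the operator norm and $\preccurlyeq$ is the semi-definite order. We write $n_+(X)$ for the number of positive eigenvalues of $X$, and $\|\Psi\|_\infty$ for the largest absolute value of an entry of $\Psi$. The superscript $\G$ marks a quantity built from independent standard Gaussians in place of the $\xi_S$. ``With high probability'' means with probability tending to one.

\subsection{Organisation}
Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Four supporting lemmas are proved in Appendix~\ref{sec:app}.

\section{Main results}\label{sec:main}
Put $\kappa_n=\min\{\sqrt2,\sqrt{r!}\,\|\Psi\|_\infty\}$. We use two conditions on the entries. The first is
\begin{equation}\tag{C1}\label{C1}
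 \max_S\E\big[\xi_S^2;\ \kappa_n|\xi_S|>\eps\sqrt n\big]\to0\quad\text{for every }\eps>0 .
\end{equation}
The second is that, for some $p\in(2,4]$,
\begin{equation}\tag{C2}\label{C2}
 \lim_{t\to\infty}\sup_{n,S}t^p\,\Pp(|\xi_S|>t)=0\quad\text{and}\quad \kappa_n^{p-2}=O(n^{(p-4)/2}).
\end{equation}
Since $\kappa_n\le\sqrt2$, condition \eqref{C1} holds for every $\Psi$ if the $\xi_S^2$ are uniformly integrable. Likewise, \eqref{C2} with $p=4$ places no restriction on $r$ or $\Psi$. Clearly \eqref{C2} implies \eqref{C1}.

\subsection{Limiting spectral distribution}
\begin{theorem}[Bulk limit]\label{thm:bulk}
Assume \eqref{C1}.
\begin{enumerate}
\item[(i)] If $d=o(n)$, then $\mu_H\to\nusc$ weakly in probability, for any sequence of orders $r$. The convergence is almost sure if $\sup_{n,S}\E\xi_S^4<\infty$.
\item[(ii)] If $r=O(n)$ and $\mu_\Gamma\to\delta_0$, then $\mu_H\to\nusc$ weakly in probability, with no condition on $d$.
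\item[(iii)] For the GOTE with $r=O(n)$, the condition $\mu_\Gamma\to\delta_0$ is also necessary for this convergence.
\end{enumerate}
\end{theorem}
\begin{remark}
As $\Tr\Gamma=r-2$, part (ii) applies to every $\Psi$ when $r=o(n)$. For $\lfloor cn\rfloor$ orthonormal vectors with $0<c<1$, the matrix $\Gamma$ is the projection onto their span, so $\mu_H$ does not converge to $\nusc$ for the GOTE. Thus $d=o(n)$ cannot be relaxed to $d\le cn$ in (i).
\end{remark}

\subsection{Edge eigenvalues: first order results}
Let $A$ be the compression of $H$ to $V$. Regard $\Gamma$ as an operator on $V$, and define
\[
 J=\begin{pmatrix}A&\Gamma^{1/2}\\ \Gamma^{1/2}&0\end{pmatrix}.
\]
Its eigenvalues satisfy $s_1\ge\dots\ge s_d>0>s_{d+1}\ge\dots\ge s_{2d}$, as we shall see. Our main result is the following.

\begin{theorem}[Edge eigenvalues]\label{thm:edge}
Assume \eqref{C2} and $d=o(n)$. For any sequence of orders $r\ge3$,
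\[
 \max_{j\le d}\bigg|\frac{\lambda_j(H)}{\phi(s_j)}-1\bigg|\convp0,\qquad
 \max_{j\le d}\bigg|\frac{\lambda_{n+1-j}(H)}{\phi(|s_{2d+1-j}|)}+1\bigg|\convp0 .
\]
Moreover, $\lambda_{d+1}(H)\convp2$ and $\lambda_{n-d}(H)\convp-2$.
\end{theorem}
The errors are relative, so the theorem resolves outliers of very different sizes at once. When $r$ is not too large, the random block $A$ can be discarded.

\begin{theorem}[Deterministic locations]\label{thm:det}
In the setting of Theorem~\ref{thm:edge}, suppose that one of the following holds:
\begin{enumerate}
\item[(a)] for some $q\ge2$, $\sup_{n,S}\E|\xi_S|^q<\infty$ and $(r+d)d^{2/q}=o(n)$;
\item[(b)] $\cT$ is a GOTE tensor and $(r+d)\log(2d)=o(n)$.
\end{enumerate}
Then, for every sequence $j=j_n\le d$,
\[
 \lambda_j(H)/\phi(\sqrt{\gamma_j})\convp1,\qquad \lambda_{n+1-j}(H)/\phi(\sqrt{\gamma_j})\convp-1 .
\]
\end{theorem}

\subsubsection{Mixed contractions}
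For a $k\times k$ Gram matrix $G$, let $G(a|b)$ be the submatrix without row $a$ and column $b$. Set $G^\sharp_{ab}=\per G(a|b)/\per G$.

\begin{theorem}[BBP transition for mixed contractions]\label{thm:mixed}
Fix $r\ge3$ and assume \eqref{C2}. Suppose that the Gram matrix of $w_1,\dots,w_k$ converges to $G$. Let $\bar\gamma_1\ge\dots\ge\bar\gamma_k\ge0$ be the eigenvalues of $GG^\sharp$, and put $\bar\gamma_j=0$ for $j>k$. For each fixed $j$,
\[
 \lambda_j(H)\convp\phi(\sqrt{\bar\gamma_j}),\qquad\lambda_{n+1-j}(H)\convp-\phi(\sqrt{\bar\gamma_j}).
\]
The number of outliers, $2\#\{j:\bar\gamma_j>1\}$, is zero if and only if $G=I$. It is at most $2(r-3)$, and this bound is attained for every $r$.
\end{theorem}
\begin{remark}
For $r=4$ and limiting overlap $\rho$, the eigenvalues of $GG^\sharp$ are $(1\pm\rho)^2/(1+\rho^2)$. Together with \eqref{eq:norm}, this gives the limits in \cite[Theorem~2.12]{MT}.
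\end{remark}

\subsubsection{Pure contractions}
Let $M=\cT\cdot w^{\otimes k}$, and set
\[
 \varpi_r=\frac{\phi(\sqrt{r-2})}{\sqrt{r-1}},\qquad \zeta_n=r^{-1/2}\langle\cT,w^{\otimes r}\rangle_\F .
\]
The variable $\zeta_n$ has mean $0$ and variance $1$.

\begin{corollary}\label{cor:pure}
Assume \eqref{C2}. For any unit vectors $w$ and any orders $r$, we have $\lambda_2(H)\convp2$ and $\lambda_{n-1}(H)\convp-2$. The following hold up to errors $o_\Pp(1)$, with the upper sign for $\lambda_1$ and the lower sign for $\lambda_n$:
\begin{align*}
 \lambda_{1,n}(M)/\sqrt n&=\pm\varpi_r&&\text{if }r=o(n),\\
 \lambda_{1,n}(M)/\sqrt n&=\tfrac12\big(\sqrt c\,\zeta_n\pm\sqrt{c\zeta_n^2+4}\big)&&\text{if }r/n\to c\in(0,\infty),\\
 \lambda_{1,n}(M)/\sqrt r&=\tfrac12\big(\zeta_n\pm|\zeta_n|\big)&&\text{if }r/n\to\infty .
\end{align*}
If $r(1-\|w\|_\infty^2)\to\infty$, then $\zeta_n\convd\mathcal N(0,1)$. For Rademacher $\xi_S$ and $r\to\infty$, this condition is also necessary for asymptotic normality.
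\end{corollary}
Thus the limits in \cite[Theorem~2.3]{MT} are universal throughout $r=o(n)$. For larger $r$ they remain universal unless $w$ is extremely close to a coordinate axis.

\begin{proposition}[Optimal tail condition]\label{prop:tail}
Fix $r\ge3$ and $b\in[0,1]$. Let $w$ have $N=\lceil n^b\rceil$ coordinates equal to $N^{-1/2}$. Let the $\xi_S$ be i.i.d.\ with a law not depending on $n$, and put
\[
 p=2+\frac{2}{1+b(r-2)} .
\]
Then the pure contraction along $w$ satisfies $\|H\|\convp\phi(\sqrt{r-2})$ if and only if $t^p\,\Pp(|\xi_S|>t)\to0$ as $t\to\infty$.
\end{proposition}
For $b=0$ we get $p=4$, the exponent known for Wigner matrices \cite{BY,LY}. For the flat vector we get $p=2r/(r-1)$.

\subsection{Edge eigenvalues: second order results}
Suppose that $r$ and the Gram matrix do not depend on $n$. We may then identify $V$ with $\R^d$ so that the vectors $w_a$ do not depend on $n$. Let $\mathcal A$ have the law of $\sqrt nA^\G$, which is also independent of $n$; its covariance is given by \eqref{eq:cov}. Let $Z_1,Z_2,\dots$ be i.i.d.\ $d\times d$ GOE matrices, independent of $\mathcal A$, and put $Z(s)=\sum_{\ell\ge1}s^{-\ell}Z_\ell$ for $|s|>1$.

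\begin{theorem}[Fluctuations of the outliers]\label{thm:fluc}
Assume that $\sup_{n,S}\E|\xi_S|^5<\infty$.
\begin{enumerate}
\item[(i)] Let $r$ and the Gram matrix be fixed. Suppose that $\min_a\|w_a\|_\infty\to0$, or that $\cT$ is a GOTE tensor. Let $\gamma>1$ be an eigenvalue of $\Gamma$ with spectral projection $\Pi$, and let $s=\pm\sqrt\gamma$. As $\lambda$ runs in order through the eigenvalues of $H$ that tend to $s+1/s$, the numbers $\sqrt n(\lambda-s-1/s)$ converge in distribution to the ordered eigenvalues of
\[
 \frac{\gamma-1}{2\gamma}\,\Pi\big(\mathcal A+(1+\gamma)Z(s)\big)\Pi
\]
on the range of $\Pi$. The convergence is joint over all $\gamma>1$ and both signs.
\item[(ii)] For a pure contraction along any unit vector, with $1\ll r\ll n$,
\[
 \sqrt{\frac nr}\bigg(\frac{\lambda_1(M)}{\sqrt n}-\varpi_r,\ \frac{\lambda_n(M)}{\sqrt n}+\varpi_r\bigg)=\frac12(\zeta_n,\zeta_n)+o_\Pp(1).
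\]
\end{enumerate}
\end{theorem}
\begin{remark}
For a pure contraction with fixed $r\ge4$, part (i) gives $\lambda_1(M)$ and $\lambda_n(M)$ the limiting variance $\frac{(r-3)(r+1)}{4(r-2)}$, as in \cite[Theorem~2.5(ii)]{MT}. It gives the covariance $\frac{(r-3)^2}{4(r-2)}$. This agrees with the unsimplified matrix in their proof, though not with the off-diagonal entry printed in their statement. Their Theorem~2.5(iii) centres at $\sqrt{(r-2)/(r-1)}$, which is interchangeable with $\varpi_r$ only when $r\gg n^{1/3}$.
\end{remark}

\section{Proofs of our main results}\label{sec:proofs}

\subsection{The correlation structure of contractions}
We use the classical Fischer inner product on real polynomials in $x_1,\dots,x_n$. For it, the monomials $e_S=x^S/\sqrt{S!}$ are orthonormal, where $S!$ is the product of the factorials of the multiplicities in $S$. It is orthogonally invariant, and $\partial_i$ is the adjoint of multiplication by $x_i$. By Euler's identity, a form $\psi$ of degree $\ell$ in $N$ variables satisfies
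\begin{equation}\label{eq:euler}
 \sum_{i\le N}\|\partial_i\psi\|^2=\ell\|\psi\|^2,\qquad\sum_{i\le N}\|x_i\psi\|^2=(N+\ell)\|\psi\|^2 .
\end{equation}
The map $\Phi\mapsto f_\Phi=\langle\Phi,x^{\otimes\ell}\rangle_\F/\sqrt{\ell!}$ is an isometry from $\fS_{\ell,n}$ onto the forms of degree $\ell$. Put $f=f_\Psi$. Then $\|f\|=1$ and $\Gamma_{ij}=\langle\partial_if,\partial_jf\rangle$. In particular, $f$ depends only on $Px$.

\begin{lemma}\label{lem:cov}
We have $H=n^{-1/2}\sum_S\xi_SC_S$, where $(C_S)_{ij}=\langle e_S,x_ix_jf\rangle$ and $\|C_S\|_\F\le\sqrt{r!}\,\|\Psi\|_\infty$. For every symmetric $K$,
\begin{equation}\label{eq:cov}
 n\Var\Tr(KH)=2\|K\|_\F^2+4\Tr(K\Gamma K)+\|\Tr(K\nabla^2f)\|^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:second}
 n\,\E\|H\|_\F^2=(n+k)(n+k+1),\qquad n\,\E A^2=(d+r-1)(I+\Gamma)\quad\text{on }V.
\end{equation}
\end{lemma}
\begin{proof}
We have $f_\cT=\sqrt r\sum_S\xi_Se_S$. The symmetrisation of $K\otimes\Psi$ corresponds to the form $(x^\top Kx)f/\sqrt{r(r-1)}$. Hence
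\[
 \sqrt n\Tr(KH)=\sum_S\xi_S\langle e_S,(x^\top Kx)f\rangle,
\]
which is the stated representation.

Each $\partial_i\partial_je_S$ is a multiple of a single $e_T$, and $|\langle e_T,f\rangle|\le\sqrt{k!}\,\|\Psi\|_\infty$. Also $\sum_{i,j}\|\partial_i\partial_je_S\|^2=r(r-1)$ by \eqref{eq:euler}. These facts give the bound on $\|C_S\|_\F$.

By Parseval's identity, $n\,\E H_{ij}H_{ab}=\langle f,\partial_i\partial_j(x_ax_bf)\rangle$. The product rule turns this into
\[
 \delta_{ia}\delta_{jb}+\delta_{ib}\delta_{ja}+\delta_{ia}\Gamma_{jb}+\delta_{ib}\Gamma_{ja}+\delta_{ja}\Gamma_{ib}+\delta_{jb}\Gamma_{ia}+\langle\partial_i\partial_jf,\partial_a\partial_bf\rangle,
\]
and \eqref{eq:cov} follows. The first identity in \eqref{eq:second} is \eqref{eq:euler} applied twice. For the second, choose coordinates with $V=\R^d$. For a unit vector $u\in V$,
\[
 n\,\E\|Au\|^2=\sum_{i\le d}\|x_i(u^\top x)f\|^2=(d+k+1)\|(u^\top x)f\|^2=(d+r-1)(1+u^\top\Gamma u).\qedhere
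\]
\end{proof}

Let $L=(I+\Gamma)^{1/2}$. It commutes with $P$ and is the identity on $V^\perp$. Define
\[
 W=L^{-1}(H-PHP)L^{-1}=n^{-1/2}\sum_S\xi_SF_S,\qquad F_S=L^{-1}(C_S-PC_SP)L^{-1}.
\]
In the decomposition $\R^n=V\oplus V^\perp$, we have
\begin{equation}\label{eq:blocks}
 W=\begin{pmatrix}0&B\\B^\top&D\end{pmatrix},\qquad H=\begin{pmatrix}A&LB\\B^\top L&D\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:white}
The matrix $W$ is uncorrelated with $A$ and has the covariance of $n^{-1/2}(Z-PZP)$, where $Z$ is a GOE matrix. Consequently, for all $u,v\in\mathbb C^n$ and all real sequences $(b_S)$,
\begin{equation}\label{eq:frame}
\begin{gathered}
 \|F_S\|_\F\le\kappa_n,\qquad\sum_S\|F_S\|_\F^2\le2n^2,\qquad\sum_SF_S^2\preccurlyeq2nI,\\
 \sum_S|u^\top F_Sv|^2\le2\|u\|^2\|v\|^2,\qquad\Big\|\sum_Sb_SF_S\Big\|_\F^2\le2\sum_Sb_S^2 .
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
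We have $\Tr(KW)=\Tr(K'H)$ with $K'=L^{-1}(K-PKP)L^{-1}$. Since $PK'P=0$, the last term of \eqref{eq:cov} vanishes for $K'$. In an eigenbasis of $\Gamma$, the other two terms equal $2\sum_{i,j}(K'_{ij})^2(1+\gamma_i+\gamma_j)$. If $K'_{ij}\ne0$, then $\gamma_i\gamma_j=0$, so that $1+\gamma_i+\gamma_j=(1+\gamma_i)(1+\gamma_j)$. Therefore
\[
 \sum_S\Tr(KF_S)^2=n\Var\Tr(KW)=2\|K-PKP\|_\F^2\le2\|K\|_\F^2 .
\]
Polarising \eqref{eq:cov} between $K'$ and a matrix supported on $V\times V$ gives zero. Thus $W$ and $A$ are uncorrelated.

Taking $K=F_S$ gives $\|F_S\|_\F\le\sqrt2$. Also $\|F_S\|_\F\le\|C_S\|_\F$, so $\|F_S\|_\F\le\kappa_n$. The fourth bound in \eqref{eq:frame} follows by taking for $K$ the real and imaginary parts of $(uv^\top+vu^\top)/2$. Summing it over $u$ in an orthonormal basis gives the third bound, and taking the trace gives the second. The fifth is the dual of the displayed inequality.
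\end{proof}
For the GOTE, the blocks $A,B,D$ are therefore independent. The matrix $\sqrt nD$ is GOE, and $\sqrt nB$ has i.i.d.\ standard Gaussian entries.

\subsection{Proof of Theorem~\ref{thm:bulk}}
We need an elementary truncation lemma.
\begin{lemma}\label{lem:trunc}
Let $\xi$ have mean $0$ and variance $1$, and suppose that $\beta=\E[\xi^2;|\xi|>\tau]\le1/4$. There is a function $\xi'$ of $\xi$ with mean $0$ and variance $1$ such that $|\xi'|\le4\tau$ and $\E(\xi-\xi')^2\le4\beta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bulk}]
\emph{Matrices with GOE covariance.} Let $X=n^{-1/2}\sum_S\xi_SX_S$ have dimension $N\sim n$. Suppose that $\sqrt nX$ has GOE covariance and that $\|X_S\|_\F\le\kappa_n$. Then $\sum_S\|X_S\|_\F^2\le Cn^2$. We show that $\mu_X\to\nusc$.

Fix a non-real $z$. Put $R=(z-X)^{-1}$ and $g=N^{-1}\Tr R$, and write $\partial_S=\partial/\partial\xi_S$. Then $\partial_S^\ell g=\ell!\,N^{-1}n^{-\ell/2}\Tr R(X_SR)^\ell$. So, at every point,
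\[
 \sum_S|\partial_Sg|^2\le Cn^{-2},\qquad|\partial_S^\ell g|\le Cn^{-1-\ell/2}\|X_S\|_\F^\ell\quad(\ell=2,3).
\]
Replace the variables by Gaussians one at a time and expand to third order. This gives
\begin{equation}\label{eq:mean}
 |\E g-\E g^\G|\le C\kappa_nn^{-1/2}\max_S\E|\xi_S|^3 .
\end{equation}

Let $g_S$ be the value of $g$ with $\xi_S$ set to zero, and let $g_S'$ be $\partial_Sg$ at that point. Both are independent of $\xi_S$. Taylor's formula gives
\[
 |g-g_S|\le|\xi_Sg_S'|+Cn^{-2}\xi_S^2\|X_S\|_\F^2,\qquad|g_S'|\le|\partial_Sg|+Cn^{-2}|\xi_S|\|X_S\|_\F^2 .
\]
By the Efron--Stein inequality,
\begin{equation}\label{eq:var}
 \Var g\le\sum_S\E|g-g_S|^2\le Cn^{-2}\Big(1+\kappa_n^2\max_S\E\xi_S^4\Big).
\end{equation}
We know that $\E g^\G\to m(z)$. If fourth moments are bounded, \eqref{eq:mean}, \eqref{eq:var} and the Borel--Cantelli lemma give almost sure convergence.

Under \eqref{C1}, choose $\eps_n\to0$ so slowly that \eqref{C1} holds with $\eps_n$ in place of $\eps$. Apply Lemma~\ref{lem:trunc} with $\tau=\eps_n\sqrt n/\kappa_n$, and let $X'$ be built from the $\xi'_S$. For $X'$, the right sides of \eqref{eq:mean} and \eqref{eq:var} tend to zero. Also $N^{-1}\E\|X-X'\|_\F^2\to0$. The Hoffman--Wielandt inequality now gives $\mu_X\to\nusc$ in probability.

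\emph{Part (i).} Take $X=D$. By interlacing, deleting $o(n)$ rows and columns does not change the limit.

\emph{Part (ii).} Choose $\eps_n\to0$ with $\mu_\Gamma((\eps_n,\infty))\to0$, and let $Q$ be the spectral projection of $\Gamma$ on $[0,\eps_n]$. By interlacing it suffices to treat $QHQ$ on the range of $Q$.

Let $\mathcal C$ be the covariance operator of $\sqrt nQHQ$, acting on the symmetric matrices on that range. By \eqref{eq:cov}, $\mathcal C\succcurlyeq2$. In an eigenbasis of $\Gamma$, \eqref{eq:euler} gives $\sum_j\|\partial_j\partial_if\|^2=(k-1)\gamma_i$. Hence
\[
 \Tr(\mathcal C-2)\le4\eps_nn^2+k\eps_nn=o(n^2).
\]
Put $X_S=(\mathcal C/2)^{-1/2}(QC_SQ)$. Then $\sqrt nX$ has GOE covariance. As in Lemma~\ref{lem:white}, $\|X_S\|_\F\le\min\{\sqrt2,\|C_S\|_\F\}\le\kappa_n$. Finally,
\[
 n\,\E\|QHQ-X\|_\F^2=\Tr(\mathcal C^{1/2}-\sqrt2)^2\le\Tr(\mathcal C-2)=o(n^2),
\]
and the Hoffman--Wielandt inequality applies again.

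\emph{Part (iii).} Let $\Gamma_1=\min\{\Gamma,I\}$. Let $Z$ be a GOE matrix and $U$ an independent matrix with i.i.d.\ standard Gaussian entries. Put
\[
 H_1=n^{-1/2}\big(Z+\Gamma_1^{1/2}U+U^\top\Gamma_1^{1/2}\big).
\]
Then $n\Var\Tr(KH_1)=2\|K\|_\F^2+4\Tr(K\Gamma_1K)$. By \eqref{eq:cov}, $H$ has the law of $H_1$ plus an independent centred matrix.

Let $h(x)=x^2$ for $|x|\le7$ and $h(x)=14|x|-49$ otherwise. The function $\Tr h(\cdot)$ is convex, and $\|H_1\|\le7$ except with exponentially small probability. Jensen's inequality gives
\[
 \E\int h\,d\mu_H\ge\E\int h\,d\mu_{H_1}=1+\frac2n\Tr\Gamma_1+o(1).
\]
By \eqref{eq:second}, $\E\int x^2d\mu_H$ is bounded when $r=O(n)$. Since $h$ grows linearly, $\mu_H\to\nusc$ forces the left side to tend to $1$. Thus $\Tr\Gamma_1=o(n)$, which means that $\mu_\Gamma\to\delta_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:edge}}
We use two published inequalities. Let $X=X_0+\sum_SX_S$ be a symmetric $n\times n$ matrix. Here $X_0$ is deterministic, and the $X_S$ are independent and centred with $\|X_S\|\le\varrho$. Suppose that $\|\sum_S\E X_S^2\|\le\sigma^2$, and that $\E|\langle u,(X-X_0)v\rangle|^2\le\sigma_*^2$ for all complex unit vectors $u,v$. The matrix Bennett inequality \cite[Theorem~6.1]{Tro} implies
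\begin{equation}\label{eq:bennett}
 \Pp(\|X-X_0\|\ge t)\le2n\big(e\sigma^2/(\varrho t)\big)^{t/\varrho}.
\end{equation}
Let $\tilde X$ be Gaussian with the same mean and covariance as $X$, and let $d_{\mathrm H}$ denote Hausdorff distance. The spectrum universality theorem \cite[Section~2.2.1]{BvH} states that, for any coupling,
\begin{equation}\label{eq:bvh}
 \E\,d_{\mathrm H}(\spec X,\spec\tilde X)\le C\big(\sigma_*(\log n)^{1/2}+\varrho^{1/3}\sigma^{2/3}(\log n)^{2/3}+\varrho\log n\big).
\end{equation}

With the blocks of \eqref{eq:blocks}, define the $d\times d$ matrix $\Sigma(z)=B(z-D)^{-1}B^\top$.

\begin{proposition}\label{prop:iso}
Assume \eqref{C2} and $d=o(n)$. Then $\|W\|\le2+o_\Pp(1)$ and, for every $\eps>0$,
\[
 \sup_{\lambda\ge2+\eps}\lambda\,\|\Sigma(\lambda)-m(\lambda)I\|\convp0 .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: truncation.} Apply Lemma~\ref{lem:trunc} with $\tau=n^{1/4}$, and let $W'$ be built from the $\xi'_S$. Put $\xi_S''=\xi_S-\xi_S'$. By \eqref{C2}, $\E(\xi_S'')^2\le Cn^{-c}$ with $c=(p-2)/4$. We claim that $\|W-W'\|\convp0$.

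Fix $\delta>0$. Let $X_S=n^{-1/2}\xi_S''F_S$, and let $\mathcal E_S$ be the event $\|X_S\|>\delta$. For large $n$, this event implies $|\xi_S|\|F_S\|>\delta\sqrt n/2$. By \eqref{C2} and \eqref{eq:frame},
\[
 \sum_S\Pp(\mathcal E_S)\le o(1)\,n^{-p/2}\sum_S\|F_S\|^p\le o(1)\,\kappa_n^{p-2}n^{2-p/2}=o(1).
\]
Put $b_S=\E[\xi_S'';\mathcal E_S]$. By the Cauchy--Schwarz inequality, $\sum_Sb_S^2=o(1)$. The last bound in \eqref{eq:frame} then gives
\[
 \Big\|\sum_S\E[X_S;\mathcal E_S^c]\Big\|=n^{-1/2}\Big\|\sum_Sb_SF_S\Big\|\to0 .
\]
Apply \eqref{eq:bennett} to the centred versions of the $X_S\mathbf 1_{\mathcal E_S^c}$, with $\varrho=2\delta$, $\sigma^2=Cn^{-c}$ and $t=4\delta/c$. The resulting bound is $2n(C_\delta n^{-c})^{2/c}\to0$. Hence $\|W-W'\|\le4\delta/c+o_\Pp(1)$. As $\delta$ is arbitrary, the claim follows.

\emph{Step 2: comparison of spectra.} Apply \eqref{eq:bvh} to $W'+tP$. By \eqref{eq:frame} we may take $\sigma^2=2$, $\sigma_*^2=2/n$ and $\varrho=Cn^{-1/4}$. Together with Step~1, this gives
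\begin{equation}\label{eq:haus}
 d_{\mathrm H}\big(\spec(W+tP),\spec(W^\G+tP)\big)\convp0
\end{equation}
for each real $t$. The left side is $2$-Lipschitz in $t$, so the convergence is uniform on compact sets. Since $d=o(n)$, we have $\|PZP\|=o_\Pp(\sqrt n)$, and so $\|W^\G\|\le2+o_\Pp(1)$. Taking $t=0$ gives the bound on $\|W\|$.

\emph{Step 3: the Gaussian case.} Fix $\lambda>2$ and condition on $D^\G$, assuming that $\|D^\G\|\le(2+\lambda)/2$. For a unit vector $u\in V$, the form $u^\top\Sigma^\G(\lambda)u$ is an average of independent $\chi^2_1$ variables with bounded weights. It deviates from $n^{-1}\Tr(\lambda-D^\G)^{-1}$ by more than $\delta$ with probability at most $2e^{-c_{\delta,\lambda}n}$. That trace tends to $m(\lambda)$. A union bound over a $1/4$-net of size $9^d=e^{o(n)}$ gives $\|\Sigma^\G(\lambda)-m(\lambda)I\|\convp0$.

\emph{Step 4: transfer.} If $\lambda>\|D\|$, the Schur complement formula shows that
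\[
 \lambda\in\spec(W+tP)\iff\lambda-t\in\spec\Sigma(\lambda).
\]
Let $\alpha$ be any eigenvalue of $\Sigma(\lambda)$, and put $t=\lambda-\alpha$. With high probability, all such $t$ lie in a fixed compact set. By \eqref{eq:haus}, $W^\G+tP$ has an eigenvalue $\lambda'=\lambda+o_\Pp(1)$, uniformly in $\alpha$. Then $\lambda'-t\in\spec\Sigma^\G(\lambda')$.

With high probability, $\Sigma^\G$ has a bounded Lipschitz constant near $\lambda$. Step~3 therefore gives $\alpha=m(\lambda)+o_\Pp(1)$, uniformly in $\alpha$. This proves that $\|\Sigma(\lambda)-m(\lambda)I\|\convp0$ for each $\lambda>2$.

Finally, put $y=1/\lambda$. On the event $\|W\|\le2+\eps/2$, both $\lambda\Sigma(\lambda)=B(I-yD)^{-1}B^\top$ and $\lambda m(\lambda)$ have bounded Lipschitz constants in $y\in[0,1/(2+\eps)]$. So the convergence is uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
For $\lambda>\|D\|$ and $s>0$, additivity of inertia under Schur complements gives
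\begin{equation}\label{eq:inertia}
 n_+(H-\lambda)=n_+\big(A-\lambda+L\Sigma(\lambda)L\big),\qquad n_+(J-s)=n_+(A-s+\Gamma/s).
\end{equation}
Letting $s\downarrow0$ shows that $J$ has exactly $d$ positive eigenvalues. Replacing $\cT$ by $-\cT$ changes the signs of the eigenvalues of both $H$ and $J$. So $J$ also has $d$ negative eigenvalues, and it suffices to treat the upper edge.

Fix $\eps,\delta\in(0,1)$. By Proposition~\ref{prop:iso}, with high probability $\|D\|<\phi(1+\eps)$ and
\[
 \|\Sigma(\phi(s))-I/s\|\le\delta/s\quad\text{for all }s\ge1+\eps .
\]
Since $L^2=I+\Gamma$, the matrix $A-\phi(s)+L\Sigma(\phi(s))L$ then lies between
\[
 A-(s+\delta/s)+(1-\delta)\Gamma/s\quad\text{and}\quad A-(s-\delta/s)+(1+\delta)\Gamma/s .
\]
The first of these dominates $A-t+\Gamma/t$ at $t=s/(1-\delta)$. The second is dominated by $A-t+\Gamma/t$ at $t=(1-\delta)s$. By \eqref{eq:inertia}, for all $s\ge1+\eps$,
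\begin{equation}\label{eq:count}
 n_+\big(J-s/(1-\delta)\big)\le n_+\big(H-\phi(s)\big)\le n_+\big(J-(1-\delta)s\big).
\end{equation}

Let $j\le d$. Taking $s=\max\{s_j/(1-\delta),1+\eps\}$ in the upper bound gives
\[
 \lambda_j(H)\le\phi(s)\le\frac{1+\eps}{1-\delta}\,\phi(s_j).
\]
The right side of \eqref{eq:count} never exceeds $d$, so also $\lambda_{d+1}(H)\le\phi(1+\eps)$.

If $s=(1-\delta)^2s_j\ge1+\eps$, the lower bound in \eqref{eq:count} gives $\lambda_j(H)>\phi(s)\ge(1-\delta)^2\phi(s_j)$. Otherwise $\phi(s_j)\le2(1+\eps)(1-\delta)^{-2}$. In that case we use interlacing and the semicircle law for $D$, which give
\[
 \lambda_j(H)\ge\lambda_{d+1}(H)\ge\lambda_{d+1}(D)\ge2-o_\Pp(1).
\]
All these bounds hold simultaneously in $j$, and $\eps,\delta$ are arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}
\begin{lemma}\label{lem:khin}
Let $X=\sum_S\xi_SX_S$, where the $X_S$ are deterministic symmetric $d\times d$ matrices with $\sum_SX_S^2\preccurlyeq\sigma^2I$. For $q\ge2$, we have $\E\|X\|^q\le C_q\,d\,\sigma^q\max_S\E|\xi_S|^q$. For Gaussian $\xi_S$, we have $\E\|X\|\le C\sigma\sqrt{\log(2d)}$.
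\end{lemma}
\begin{proof}[Proof of Theorem~\ref{thm:det}]
Put $t=\max\{1,\sqrt{\gamma_j}\}$, $K=t+\Gamma/t$ and $X=K^{-1/2}AK^{-1/2}$. Since $K\succcurlyeq t$, \eqref{eq:second} gives
\[
 \E X^2\preccurlyeq\frac{d+r-1}{n}\,(I+\Gamma)(t^2+\Gamma)^{-1}\preccurlyeq\frac{d+r}{n}I .
\]
Under either (a) or (b), Lemma~\ref{lem:khin} shows that $\|X\|\convp0$. Fix $\delta\in(0,1/2)$. With high probability, $-\delta K\preccurlyeq A\preccurlyeq\delta K$.

Take $s=(1+2\delta)t$. Since $\gamma_j\le t^2$,
\[
 \lambda_j(A-s+\Gamma/s)\le\delta t-s+(\delta/t+1/s)\gamma_j\le t\big((1+2\delta)^{-1}-1\big)<0 .
\]
By \eqref{eq:inertia}, $s_j\le(1+2\delta)t$. If $\gamma_j\ge1$, take $s=(1-2\delta)t$ instead. Then
\[
 \lambda_j(A-s+\Gamma/s)\ge-\delta t-s+(1/s-\delta/t)\gamma_j=t\big((1-2\delta)^{-1}-1\big)>0,
\]
so $s_j>(1-2\delta)t$. If $\gamma_j<1$, then $\phi(s_j)\ge2=\phi(\sqrt{\gamma_j})$. Hence $\phi(s_j)/\phi(\sqrt{\gamma_j})\convp1$, and Theorem~\ref{thm:edge} applies. For the lower edge, replace $\cT$ by $-\cT$.
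\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixed}}
\begin{proof}
Consider first any unit vectors $w_1,\dots,w_k$ with Gram matrix $G$, and put $\ell_a(x)=w_a^\top x$. By the product rule,
\[
 \Big\langle\prod_a u_a^\top x,\ \prod_bv_b^\top x\Big\rangle=\per(u_a^\top v_b).
\]
Hence $f=\prod_a\ell_a/\sqrt{\per G}$, which also verifies \eqref{eq:norm}. Differentiating gives
\[
 \Gamma=\sum_{a,b}G^\sharp_{ab}\,w_aw_b^\top .
\]
So the non-zero eigenvalues of $\Gamma$ are those of $GG^\sharp$. They depend continuously on $G$, because multiplication by $\ell_a$ does not decrease norms, whence $\per G\ge1$. The limits now follow from Theorem~\ref{thm:det}(a) with $q=2$. For $j>d$ they follow from Theorems~\ref{thm:bulk} and \ref{thm:edge}.

To count the outliers, realise the limit $G$ by unit vectors in $\R^k$. If $G=I$, then every $\bar\gamma_j$ with $j\le k$ equals $1$. If $G\ne I$, choose $a\ne b$ with $G_{ab}\ne0$, and coordinates with $\ell_a=x_1$. Then
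\[
 w_a^\top\Gamma w_a=\langle f,x_1\partial_1f\rangle=\sum_T\langle f,e_T\rangle^2\deg_{x_1}(e_T).
\]
Every monomial of $f$ contains $x_1$. Some monomial contains $x_1^2$, because $\ell_a$ and $\ell_b$ both involve $x_1$. The weights sum to $1$, so $\bar\gamma_1\ge w_a^\top\Gamma w_a>1$.

Since $\bar\gamma_1+\dots+\bar\gamma_k=k$, at most $k-1=r-3$ of them exceed $1$. For sharpness, take $G=I+\eps(I-\mathbf 1\mathbf 1^\top)$ with $\eps>0$ small. Then $G^\sharp=G+O(\eps^2)$, so
\[
 G^{1/2}G^\sharp G^{1/2}=I+2\eps(I-\mathbf 1\mathbf 1^\top)+O(\eps^2).
\]
This matrix has $k-1$ eigenvalues equal to $1+2\eps+O(\eps^2)$.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:pure} and Proposition~\ref{prop:tail}}
\begin{proof}[Proof of Corollary~\ref{cor:pure}]
Here $d=1$, and
\begin{equation}\label{eq:spm}
 A=\sqrt{r(r-1)/n}\;\zeta_n,\qquad s_{1,2}=A/2\pm\sqrt{A^2/4+k}.
\end{equation}
The three expansions follow from Theorem~\ref{thm:edge}, using $\zeta_n=O_\Pp(1)$, $M=\sqrt{n/(r-1)}\,H$ and $|\phi(s)-s|\le2$.

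Next, $\zeta_n=\sum_S\pm\sqrt{\pi_S}\,\xi_S$, where $\pi$ is the multinomial law with parameters $r$ and $(w_i^2)$. There is a set of coordinates whose mass $\theta$ under $(w_i^2)$ satisfies $\theta(1-\theta)\ge\frac29(1-\|w\|_\infty^2)$. Indeed, take the largest coordinate if $\|w\|_\infty^2\ge1/3$, and otherwise add coordinates until $\theta\in[1/3,2/3]$. The number of samples falling in this set is binomial, so
\[
 \max_S\pi_S\le C\big(r\theta(1-\theta)\big)^{-1/2}.
\]
By \eqref{C2}, the moments of some order greater than $2$ are bounded. Lyapunov's theorem now gives asymptotic normality.

Conversely, suppose that $r\to\infty$ and that $r(1-\|w\|_\infty^2)$ is bounded along a subsequence. Along it, $\max_S\pi_S\ge\|w\|_\infty^{2r}$ is bounded below. For Rademacher variables, the characteristic function of $\zeta_n$ then has a zero in a fixed compact set. This rules out a standard Gaussian limit.
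\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
We have $\kappa_n=O(n^{-bk/2})$, which is the second part of \eqref{C2} for the stated $p$. Sufficiency therefore follows from Corollary~\ref{cor:pure}.

For necessity, consider the multisets $S=\{i,j\}\cup T$, where $T$ has $k$ elements, all in the support of $w$. There are at least $c\,n^2N^k$ of them, and each satisfies $\|C_S\|\ge|(C_S)_{ij}|\ge N^{-k/2}$. Let $\xi^*$ be an independent copy of $\xi$, and let $H^*$ be built from it. If $\|H\|$ converges in probability, then L\'evy's inequality \cite[Proposition~2.3]{LT} gives, for a large constant $C$,
\[
 \Pp\Big(\max_S|\xi_S-\xi_S^*|\,\|C_S\|>C\sqrt n\Big)\le2\,\Pp(\|H-H^*\|>C)\to0 .
\]
By independence, $n^2N^k\,\Pp(|\xi_S-\xi_S^*|>t_n)\to0$, where $t_n=C\sqrt{nN^k}$. Now $n^2N^k\asymp t_n^p$, and $t_{n+1}/t_n$ is bounded. Hence $t^p\,\Pp(|\xi_S-\xi_S^*|>t)\to0$. Finally, $\Pp(|\xi_S-\xi_S^*|>t)\ge\frac34\Pp(|\xi_S|>t+2)$.
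\end{proof}

\subsection{Proof of Theorem~\ref{thm:fluc}}
In this subsection $d$ is fixed and fifth moments are bounded, so \eqref{C2} holds with $p=4$. Let $R(z)=(z-W)^{-1}$. Its $V\times V$ block is $(z-\Sigma(z))^{-1}$. Therefore
\begin{equation}\label{eq:Y}
 Y(z):=\sqrt n\big(R(z)_{VV}-m(z)I\big)=\sqrt n\,m(z)\big(z-\Sigma(z)\big)^{-1}\big(\Sigma(z)-m(z)I\big).
\end{equation}
In the next two lemmas, $z_1,\dots,z_\ell$ are non-real and $\eta=\min\{1,|\Im z_1|,\dots,|\Im z_\ell|\}$.

\begin{lemma}\label{lem:compare}
Let $h$ be a smooth real function of $(Y(z_1),\dots,Y(z_\ell))$ whose derivatives of orders $1,2,3$ are bounded. Then $|\E h-\E h^\G|\le C\eta^{-C}\kappa_n$. If $r$ is fixed and $\kappa_n\to0$, the same holds for large $n$ when $h$ also depends on $\sqrt nA$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
We have $\E\|Y^\G(z_1)\|\le C\eta^{-C}$. The matrices $\sqrt n(\Sigma^\G(z_i)-m(z_i)I)$ converge jointly in distribution to the matrices $Z(1/m(z_i))$.
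\end{lemma}

These lemmas concern non-real arguments. The next proposition reaches the real axis.

\begin{proposition}\label{prop:clt}
For any sequence of orders and any $\eps>0$,
\begin{equation}\label{eq:tight}
 \sup_{|z|\ge2+\eps}|z|\,\|\Sigma(z)-m(z)I\|=O_\Pp(n^{-1/2}).
\end{equation}
In the setting of Theorem~\ref{thm:fluc}(i), moreover,
\[
 \big(\sqrt nA,\ \sqrt n(\Sigma(\cdot)-m(\cdot)I)\big)\convd\big(\mathcal A,\ Z(1/m(\cdot))\big),
\]
locally uniformly on $|z|>2+\eps$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:compare} to $h=(1+\|Y(z)\|_\F^2)^{1/2}$. With Lemma~\ref{lem:gauss} and Jensen's inequality, this gives
\[
 \E\log(1+\|Y(z)\|_\F^2)\le C\big(1+\log^+(1/|\Im z|)\big).
\]
The right side is integrable over the circle $|z|=2+2\eps/3$.

We may work on the event $\|W\|\le2+\eps/3$, which has high probability. There, $Y$ is analytic on $|z|>2+\eps/3$, including at infinity, and $\log(1+\|Y\|_\F^2)$ is subharmonic. By the Poisson formula, its supremum over $|z|\ge2+\eps$ is at most $C_\eps$ times its mean over the above circle. Thus $\sup_{|z|\ge2+\eps}\|Y(z)\|=O_\Pp(1)$.

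On the circle $|z|=2+\eps$, both $1/m$ and $z-\Sigma$ are bounded. So \eqref{eq:Y} gives \eqref{eq:tight} on that circle. The function $z(\Sigma(z)-m(z)I)$ is analytic at infinity, and the maximum principle completes the proof of \eqref{eq:tight}.

By \eqref{eq:tight} and Montel's theorem, the analytic functions $\sqrt n(\Sigma-mI)$ form a tight sequence. It suffices to identify their limits at finitely many non-real points. At such points, \eqref{eq:Y} and \eqref{eq:tight} give $\sqrt n(\Sigma-mI)=m^{-2}Y+o_\Pp(1)$.

For the GOTE, the limit is given by Lemma~\ref{lem:gauss} and the independence of $A$ and $W$. Otherwise, $\per G\ge1$ gives $\|\Psi\|_\infty\le\sqrt{k!}\,\min_a\|w_a\|_\infty$. So $\kappa_n\to0$, and Lemma~\ref{lem:compare} shows that the limit is the same.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fluc}]
(i) Let $s=\sqrt\gamma$, $\lambda_0=s+1/s$ and $\hat Z=\sqrt n(\Sigma(\lambda_0)-I/s)$. Put $\lambda=\lambda_0+y/\sqrt n$. We have $m'(\lambda_0)=-1/(\gamma-1)$. By \eqref{eq:tight} and Cauchy's estimate, uniformly for bounded $y$,
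\[
 A-\lambda+L\Sigma(\lambda)L=\frac{\Gamma-\gamma}{s}+\frac1{\sqrt n}\bigg[\sqrt nA+L\hat ZL-y\Big(I+\frac{I+\Gamma}{\gamma-1}\Big)\bigg]+o_\Pp(n^{-1/2}).
\]
The leading term has $j_0=\#\{j:\gamma_j>\gamma\}$ positive eigenvalues, and its kernel is the range of $\Pi$. The compression of the bracket to this kernel is $\frac{2\gamma}{\gamma-1}(\Xi-y)$, where
\[
 \Xi=\frac{\gamma-1}{2\gamma}\,\Pi\big(\sqrt nA+(1+\gamma)\hat Z\big)\Pi .
\]
First order perturbation theory and \eqref{eq:inertia} give $n_+(H-\lambda)=j_0+n_+(\Xi-y)$, unless $y$ is within $o_\Pp(1)$ of $\spec\Xi$. Since $\Xi$ is tight,
\[
 \sqrt n\big(\lambda_{j_0+i}(H)-\lambda_0\big)=\lambda_i(\Xi)+o_\Pp(1),\qquad i\le\operatorname{rank}\Pi .
\]
For $s=-\sqrt\gamma$ the same expansion holds, and we count negative eigenvalues instead. Proposition~\ref{prop:clt} gives the joint limit of all the matrices $\Xi$.

(ii) By \eqref{eq:spm}, $s_1=\sqrt k+A/2+O(A^2/\sqrt k)$, which tends to infinity in probability. By \eqref{eq:tight}, the inequalities \eqref{eq:count} hold with a random $\delta=O_\Pp(n^{-1/2})$. Hence $\lambda_1(H)=\phi(s_1)+O_\Pp(\sqrt{r/n})$. It follows that
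\[
 \sqrt{\frac n{r(r-1)}}\;\big(\lambda_1(H)-\phi(\sqrt k)\big)=\frac{\zeta_n}2+O_\Pp\big(r^{-1/2}+\sqrt{r/n}\big).
\]
This is the claim for $\lambda_1(M)$. For $\lambda_n(M)$, replace $\cT$ by $-\cT$.
\end{proof}

\appendix
\section{Proofs of supporting lemmas}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Let $\bar\xi$ be the centred version of $\xi\mathbf 1_{\{|\xi|\le\tau\}}$, and put $\sigma=\|\bar\xi\|_{L^2}$. Then $|\bar\xi|\le2\tau$ and $\|\xi-\bar\xi\|_{L^2}\le\sqrt\beta$. So $|1-\sigma|\le\sqrt\beta\le1/2$. The variable $\xi'=\bar\xi/\sigma$ has the stated properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:khin}]
The Gaussian bound follows by integrating the tail estimate $\Pp(\|X\|\ge t)\le2de^{-t^2/(2\sigma^2)}$ of \cite[Theorem~4.1]{Tro}.

For independent signs $\epsilon_S$ and symmetric matrices $K_S$, the noncommutative Khintchine inequality \cite[Section~9.8]{Pis} reads $\E\Tr|\sum_S\epsilon_SK_S|^q\le C_q\Tr(\sum_SK_S^2)^{q/2}$. By symmetrisation,
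\[
 \E\|X\|^q\le C_q\,\E\Tr\Big(\sum_S\xi_S^2X_S^2\Big)^{q/2}.
\]
For a unit vector $u$ we have $\sum_S\|X_Su\|^2\le\sigma^2$. H\"older's inequality then gives
\[
 \Big(\sum_S\xi_S^2\|X_Su\|^2\Big)^{q/2}\le\sigma^{q-2}\sum_S|\xi_S|^q\|X_Su\|^2 .
\]
Summing over an eigenbasis of $\sum_S\xi_S^2X_S^2$ bounds the trace by $\sigma^{q-2}\sum_S|\xi_S|^q\|X_S\|_\F^2$. Take expectations and use $\sum_S\|X_S\|_\F^2\le d\sigma^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Constants in this proof may grow polynomially in $1/\eta$. Regard $h$ as a function $\Phi$ of the vector $(\xi_S)$. Let $u,v$ range over the finitely many vectors $R(z_i)e$, where $e$ belongs to an orthonormal basis of $V$. These have norm at most $1/\eta$. Put
\[
 a_S=\max_{u,v}|u^\top F_Sv|,\qquad b_S=n^{-1/2}\max_u\|F_Su\|,\qquad\vartheta_S=a_S^2+b_S^2 .
\]
By \eqref{eq:frame}, at every point we have $a_S\le C\kappa_n$, $b_S\le C\kappa_n/\sqrt n$ and $\sum_S\vartheta_S\le C$.

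The entries of $\partial_SY$, $\partial_S^2Y$ and $\partial_S^3Y$ have the respective forms
\[
 u^\top F_Sv,\qquad2n^{-1/2}u^\top F_SRF_Sv,\qquad6n^{-1}u^\top F_SRF_SRF_Sv .
\]
They are bounded by $a_S$, $C\kappa_nb_S$ and $C\kappa_nb_S^2$. The chain rule gives
\begin{equation}\label{eq:third}
 |\partial_S^3\Phi|\le C\kappa_n\vartheta_S .
\end{equation}
If $h$ also depends on $\sqrt nA$, add $\|PC_SP\|_\F^2$ to $\vartheta_S$. These terms have a bounded sum by \eqref{eq:second}, and each is at most $\kappa_n^2$ once $\kappa_n<\sqrt2$. So \eqref{eq:third} and the bound on $\sum_S\vartheta_S$ still hold.

Suppose that the coordinate $\xi_S$ is changed by $y$. By the resolvent identity, each $u$ moves by at most $C|y|b_S$. Hence
\begin{equation}\label{eq:stable}
 \vartheta_S^{\mathrm{new}}\le C(1+y^2)\vartheta_S .
\end{equation}

Let $(\omega_S)$ be independent standard Gaussians, independent of $\xi$. Put $\xi^t=\sqrt t\,\xi+\sqrt{1-t}\,\omega$ for $0<t<1$, and let $\dot\xi^t$ be its derivative in $t$. Then
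\[
 \frac d{dt}\E\Phi(\xi^t)=\sum_S\E\big[\dot\xi^t_S\,\partial_S\Phi(\xi^t)\big].
\]
Expand $\partial_S\Phi$ in the coordinate $\xi_S^t$ around zero. The constant and linear terms contribute nothing, because $\E\dot\xi_S^t=\E\dot\xi_S^t\xi_S^t=0$. Let $\vartheta_S^0$ be the value of $\vartheta_S$ at $\xi^t$ with that coordinate set to zero. It is independent of $(\xi_S,\omega_S)$. By \eqref{eq:third} and \eqref{eq:stable}, the remainder contributes at most
\[
 C\kappa_n\,\E\big[|\dot\xi_S^t|(1+|\xi_S^t|)^4\big]\,\E\vartheta_S^0\le C\kappa_n\big(t^{-1/2}+(1-t)^{-1/2}\big)\E\vartheta_S^0 .
\]
The event $|\xi_S^t|\le2$ has probability at least $3/4$ and is independent of $\vartheta_S^0$. Applying \eqref{eq:stable} on this event gives $\E\vartheta_S^0\le C\,\E\vartheta_S(\xi^t)$. We may now sum over $S$ and integrate over $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We drop the superscript $\G$. Let $z$ be one of the $z_i$, and put $g(z)=n^{-1}\Tr(z-D)^{-1}$. The Poincar\'e inequality gives $\Var g\le Cn^{-2}\eta^{-4}$. Gaussian integration by parts gives $z\,\E g=1+(\E g)^2+O(n^{-1}\eta^{-4})$. Subtracting $zm=1+m^2$, we get
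\[
 (\E g-m)(z-\E g-m)=O(n^{-1}\eta^{-4}).
\]
The imaginary parts of $\E g$ and $m$ have the opposite sign to $\Im z$, so $|z-\E g-m|\ge\eta$. Hence $\E|g-m|\le Cn^{-1}\eta^{-5}$.

Since $B$ is Gaussian and independent of $D$, diagonalising $D$ gives
\[
 \sqrt n\big(\Sigma(z)-g(z)I\big)=\frac1{\sqrt n}\sum_{i\le n-d}\frac{y_iy_i^\top-I}{z-\lambda_i(D)} .
\]
Here the $y_i$ are i.i.d.\ standard Gaussian vectors in $\R^d$, independent of $D$. The sum has second moment at most $C\eta^{-2}$. As $|m|\le1$ and $\|(z-\Sigma)^{-1}\|\le1/\eta$, the bound on $Y$ follows from \eqref{eq:Y}.

The matrix $y_iy_i^\top-I$ has GOE covariance. Conditionally on $D$, Lyapunov's theorem gives a Gaussian limit. Its covariance is that of the GOE multiplied by
\[
 \int\frac{d\nusc(x)}{(z-x)(z'-x)}=\frac{m(z)m(z')}{1-m(z)m(z')}=\sum_{\ell\ge1}m(z)^\ell m(z')^\ell,
\]
where $z,z'$ range over the $z_i$ and their conjugates. This is the covariance of $Z(1/m(\cdot))$.
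\end{proof}

\end{document}
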